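\documentclass[letterpaper,10pt,conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{An Elementary Proof of the Chen--Tian Outer Bound for $(6,5,5)$ Regenerating Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Outer bounds found by an entropy linear program usually come with certificates that are impractical to check by hand. One example is the bound of Chen and Tian on the storage-repair tradeoff of $(6,5,5)$ exact-repair regenerating codes. In this work, we derive every inequality of that bound from three short lemmas. The proof applies the chain rule and submodularity to the stored contents and repair messages. It needs no computer, no auxiliary random variables, and no induction over codes or distributions. It therefore holds for every feasible point of the linear program, whether or not that point comes from random variables. The argument is specific to six nodes, and it does not give the one boundary segment that Chen and Tian left open and Tian later settled.
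\end{abstract}

\section{Introduction}

A regenerating code \cite{Dimakis} trades the storage $\alpha$ at each node against the amount $\beta$ that each helper sends during a repair. When repair must be exact, converse bounds on this tradeoff have been hard to find. For $k=d=n-1$, the cases $n=4$ and $n=5$ were solved by computer \cite{Tian433,Tian544} in the linear programming (LP) framework of Yeung \cite{Yeung}. Analytical arguments gave the tradeoff for linear codes \cite{Prakash,Duursma} and partial results for general codes \cite{DuursmaOuter,Mohajer}.

For $n=6$ and a file of unit size, Chen and Tian \cite{ChenTian} searched over subsets of the Shannon-type inequalities and obtained the outer bound
\begin{gather}
5\alpha\ge 1,\qquad 4\alpha+\beta\ge 1,\qquad 15\beta\ge 1,\label{eq:cutset}\\
2\alpha+5\beta\ge 1,\qquad 36\alpha+15\beta\ge 10,\label{eq:tight}\\
27\alpha+15\beta\ge 8,\qquad 26\alpha+25\beta\ge 9.\label{eq:middle}
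\end{gather}
The inequalities in (\ref{eq:cutset}) are cut-set bounds \cite{Dimakis}, and the first one in (\ref{eq:tight}) follows from the work of Mohajer and Tandon \cite{Mohajer}. Together, (\ref{eq:cutset}) and (\ref{eq:tight}) match the layered codes \cite{Layered} on all boundary segments but one, where (\ref{eq:middle}) applies instead. The proof in \cite{ChenTian} is a set of computer-generated data files.

Tian has since given two further proofs, both of which also establish the missing segment $6\alpha+5\beta\ge2$. The first \cite{Tian67} stays within the LP. It is an induction on the number of nodes, and its six-node step alone uses machine-verified certificates with 250, 203 and 42 terms. The second \cite{TianAll} is analytical and covers every $n$. It is the closest earlier work, and the simplest earlier proof we know of. It enlarges the probability space by one conditional copy for each node, as is done to derive non-Shannon-type inequalities \cite{ZhangYeung}, and repeats this construction in an induction over all distributions of the file. Because it leaves the LP, it does not show that Shannon-type inequalities imply (\ref{eq:cutset})--(\ref{eq:middle}), which the computation in \cite{ChenTian} does show.

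In this work, we prove that implication by hand. Compared with \cite{ChenTian,Tian67}, three short lemmas replace the certificates. Compared with \cite{TianAll}, the simplification lies in the tools: the copies, the changes of distribution and the induction are all removed, leaving a fixed list of submodularity steps on the original variables. We do not claim that the proof is shorter than the one in \cite{TianAll}, and for actual codes the conclusion there is stronger. To our knowledge, ours is the first proof of the Chen--Tian bound that needs neither a computer nor auxiliary variables.

The proof is organized around one joint entropy $v$, that of three nodes and two particular messages. A path of repair messages bounds $v$ from above, and an exchange of node labels bounds it from below.

\section{The Entropy Linear Program for Six Nodes}

\subsection{The Constraints}

Write $[m]=\{1,\dots,m\}$. Node $i\in[6]$ stores $W_i$ and sends $S_{ij}$ to repair node $j\ne i$. Let $W_{[m]}=(W_1,\dots,W_m)$, which is empty for $m=0$.

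Throughout, $H$ is any nondecreasing submodular function on the subsets of these 36 symbols, with $H(\emptyset)=0$. These conditions are the Shannon-type inequalities, and joint entropy satisfies them. We put $H(Y|X)=H(X,Y)-H(X)$, and say that $X$ \emph{determines} $Y$ if $H(Y|X)=0$. We call $H$ \emph{feasible} for $(\alpha,\beta)$ if
\begin{itemize}
\item $W_i$ determines each $S_{ij}$, and $(S_{ij})_{i\neq j}$ determines $W_j$ for each $j$;
\item $H(W_i)\le\alpha$ and $H(S_{ij})\le\beta$ for all $i\ne j$;
\item $H((W_i)_{i\in\mathcal N})\ge1$ whenever $|\mathcal N|=5$.
\end{itemize}
The normalized entropy function of any $(6,5,5)$ exact-repair code is feasible. The 30-variable formulation in \cite{ChenTian} is the special case $W_i=(S_{ij})_{j\ne i}$.

\subsection{Symmetry and Three Rules}

Averaging $H$ over all permutations of the nodes preserves feasibility. As in \cite{Tian433}, we may thus assume that $H$ is invariant under relabeling. The coefficients in (\ref{eq:cutset})--(\ref{eq:middle}) are positive, so we may also take $\alpha=H(W_i)$ and $\beta=H(S_{ij})$. Let $B\ge1$ be the value of $H$ on the set of all symbols.

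Besides the chain rule, monotonicity and subadditivity, we use three rules.
\begin{itemize}
\item[(R1)] If $X$ determines $X'$, then $H(Y|X)\le H(Y|X')$.
\item[(R2)] Replacing $S_{ij}$ by $W_i$ in a tuple raises its entropy by at most $H(W_i|S_{ij})=\alpha-\beta$.
\item[(R3)] Five nodes determine everything. So do four nodes together with one message between the other two.
\end{itemize}
Rule (R1) is submodularity, (R2) is a case of (R1), and (R3) follows by repairing the missing nodes in turn.

The entropies that appear in the lemmas are
\begin{gather*}
w_m=H(W_{[m]}),\qquad s_m=H(W_{[m]},S_{m+1,1}),\qquad f_m=H(S_{61},\dots,S_{6m}),\\
v=H(W_{[3]},S_{43},S_{56}),\qquad p=H(W_2,W_3,W_5,S_{12},S_{61},S_{64}).
\end{gather*}
Thus $w_0=0$, $w_1=\alpha$ and $w_5=B$. By symmetry, $s_m$ is the entropy of any $m$ nodes together with one message entering them from another node. Likewise, $v$ is the entropy of any three nodes, one message entering them from a fourth node, and one message between the last two.

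\section{Three Lemmas}

\subsection{Repairing the Nodes in Order}

The first lemma collects estimates of a familiar kind; compare \cite{DuursmaOuter,Mohajer}. In particular, (\ref{eq:order}) is a symmetric form of Duursma's ordered repair bound \cite{Duursma}, which is also the starting point of \cite{TianAll}.

\begin{lemma}\label{lem:basic}
For $0\le j\le4$ and $1\le l\le m\le4$,
\begin{align}
w_{j+1}-w_j+\sum_{i=j+1}^{4}(s_i-w_i)&\le(5-j)\beta,\label{eq:order}\\
f_l+w_{m+1}-w_m&\le\alpha+l\,(s_m-w_m).\label{eq:local}
\end{align}
Moreover,
\begin{gather}
p\le s_4\le w_3+2\beta\le3\alpha+2\beta,\label{eq:ps}\\
v\le2\alpha+2\beta+f_2,\qquad p\le2\alpha+2\beta+f_3.\label{eq:vf}
\end{gather}
\end{lemma}

\begin{proof}
Given $W_{[j]}$, the $5-j$ messages from later nodes to node $j+1$ determine $W_{j+1}$. Hence
\[
(5-j)\beta\ge H(W_{j+1},S_{j+2,j+1},\dots,S_{6,j+1}|W_{[j]})
\ge H(W_{j+1}|W_{[j]})+\sum_{i=j+1}^4H(S_{i+1,j+1}|W_{[i]})
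\]
by the chain rule and (R1). This is (\ref{eq:order}). For (\ref{eq:local}), let $L=(S_{m+1,1},\dots,S_{m+1,l})$. Then
\[
H(W_{m+1}|W_{[m]})\le H(L|W_{[m]})+H(W_{m+1}|L)\le l\,(s_m-w_m)+\alpha-f_l.
\]
The tuple defining $p$ is determined by $(W_2,W_3,W_5,W_6,S_{12})$, so $p\le s_4$. The rest of (\ref{eq:ps}) is (\ref{eq:order}) with $j=3$, followed by $w_3\le3\alpha$. Finally, $(W_1,W_2,S_{43},S_{63},S_{53},S_{56})$ repairs node 3 and so determines the tuple defining $v$. Similarly, $(W_3,W_5,S_{12},S_{42},S_{61},S_{62},S_{64})$ repairs node 2 and so determines the tuple defining $p$. Subadditivity, with messages grouped by sender, gives (\ref{eq:vf}).
\end{proof}

\subsection{A Path of Repair Messages}

The next lemma recovers the file from the messages along the path $1\to2\to\cdots\to6$, by adding one node at a time.

\begin{lemma}\label{lem:path}
We have
\begin{equation}
7B+3v\le33\alpha+18\beta.\label{eq:path}
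\end{equation}
\end{lemma}

\begin{proof}
Let $P_i=(S_{i,i+1},\dots,S_{56},W_6)$ for $1\le i\le5$. We claim that
\begin{align}
H(W_{[i]},P_{i+2})&\le B-(4-i)(B-s_4), &&0\le i\le3,\label{eq:up}\\
H(W_{[i-1]},S_{i,i+1},P_{i+2})&\ge v-(3-i)(\alpha-\beta), &&1\le i\le3.\label{eq:down}
\end{align}
In (\ref{eq:up}), replace $S_{l,l+1}$ by $W_l$ for $l=5,4,\dots,i+2$. Just before step $l$, the tuple is determined by $S_{l,l+1}$ and the four nodes other than $l$ and $i+1$. By (R1) and (R3), the step raises the entropy by at least $B-s_4$. After these $4-i$ steps the entropy is $B$, which proves (\ref{eq:up}). In (\ref{eq:down}), make the same replacement for $i+2\le l\le4$. The resulting tuple has entropy $v$, so (R2) proves (\ref{eq:down}).

The tuple $(W_{[3]},P_1)$ contains nodes $1,2,3,6$ and the message $S_{45}$. By (R3), the chain rule and (R1),
\[
B=H(W_{[3]},P_1)\le\beta+H(P_2)+\sum_{i=1}^3H(W_i|W_{[i-1]},S_{i,i+1},P_{i+2}).
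\]
The $i$-th summand is the left side of (\ref{eq:up}) minus the left side of (\ref{eq:down}), and $H(P_2)$ is bounded by (\ref{eq:up}) with $i=0$. Therefore
\[
B\le\beta+4B-10(B-s_4)-3v+3(\alpha-\beta).
\]
Substituting $s_4\le3\alpha+2\beta$ from (\ref{eq:ps}) gives (\ref{eq:path}).
\end{proof}

\subsection{Exchanging Two Pairs of Nodes}

The last lemma starts from the repair of node 1. Exchanging nodes $3,4$ with nodes $6,5$ then puts the same conditional entropy of $S_{43}$ on both sides of an inequality, so that it cancels and never has to be estimated.

\begin{lemma}\label{lem:exchange}
We have
\begin{align}
3B&\le4\alpha+2\beta+p+v,\label{eq:A}\\
2B+v+w_3+w_4&\le4\alpha+\beta+2p+2s_3.\label{eq:B}
\end{align}
\end{lemma}

\begin{proof}
Let $Y$ be either $W_5$ or $S_{51}$, and put
\[
Z=(S_{12},S_{21},S_{61},Y),\qquad T=(S_{12},S_{21},S_{31}).
\]
The tuple defining $p$ determines $(Z,W_3)$. Together with $S_{41}$ it repairs node 1, and then determines everything by (R3). Hence $H(S_{41}|Z,W_3)\ge B-p$ by (R1). Swapping nodes 3 and 4 gives $H(S_{31}|Z,W_4)\ge B-p$. Using (R1) again,
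\begin{align}
H(Z,S_{43})+2(B-p)&\le H(Z,S_{43})+H(S_{31}|Z,S_{43})+H(S_{41}|Z,S_{31})\notag\\
&=H(S_{43}|Z,S_{31})+H(Z,S_{31},S_{41})\notag\\
&\le H(S_{43}|T,Y)+4\beta+H(Y).\label{eq:star}
\end{align}
The last step uses the fact that $(S_{21},S_{31},S_{41},S_{61},Y)$ determines $W_1$, and hence $S_{12}$. Let $\pi$ be the relabeling $3\leftrightarrow6$, $4\leftrightarrow5$.

\emph{The choice $Y=W_5$.} Applying $\pi$ and the chain rule,
\[
H(Z,S_{43})=H(T,S_{56},W_4)=H(T,S_{56})+H(S_{43}|T,S_{56})+H(W_4|T,S_{43},S_{56}).
\]
We bound the three terms on the right.
\begin{itemize}
\item The tuple $(W_{[3]},S_{56},S_{46})$ repairs node 6, so its entropy is at least $s_4\ge p$. By (R2), the first term is at least $p-\beta-3(\alpha-\beta)$.
\item By (R1), the second term is at least $H(S_{43}|T,Y)$.
\item By (R1) and (R3), the third term is at least $H(W_4|W_{[3]},S_{43},S_{56})=B-v$.
\end{itemize}
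Inserting these in (\ref{eq:star}), with $H(Y)=\alpha$, gives (\ref{eq:A}).

\emph{The choice $Y=S_{51}$.} Now $(W_1,W_2,W_6,S_{51})$ determines $Z$, so $H(S_{43}|Z)\ge v-s_3$ by (R1). Applying $\pi$, (R2) and (R1),
\begin{align*}
H(Z)=H(T,S_{41})&\ge H(T,W_4)-(\alpha-\beta)\\
&=H(T)+H(S_{43}|T)+H(W_4|T,S_{43})-(\alpha-\beta)\\
&\ge\bigl[w_3-3(\alpha-\beta)\bigr]+H(S_{43}|T,Y)+(w_4-s_3)-(\alpha-\beta).
\end{align*}
Inserting both bounds in (\ref{eq:star}), with $H(Y)=\beta$, gives (\ref{eq:B}).
\end{proof}

\section{The Outer Bound for the $(6,5,5)$ Case}

\subsection{Combining the Lemmas}

\begin{theorem}[Chen and Tian \cite{ChenTian}]
If a nondecreasing submodular function $H$ with $H(\emptyset)=0$ is feasible for $(\alpha,\beta)$, then (\ref{eq:cutset})--(\ref{eq:middle}) hold. In particular, they hold for every $(6,5,5)$ exact-repair regenerating code with unit file size, linear or not.
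\end{theorem}

\begin{proof}
Since $B\ge1$, it suffices to prove each inequality with its right side multiplied by $B$.

\emph{The bounds (\ref{eq:cutset}).} Rule (R3) gives $B\le5\alpha$ and $B\le4\alpha+\beta$. The 15 messages $S_{ij}$ with $i>j$ repair nodes $1,\dots,6$ in turn. This gives $B\le15\beta$ and, on grouping them by sender,
\[
B\le f_1+f_2+f_3+f_4+\alpha.
\]

\emph{The bound $2\alpha+5\beta\ge B$.} Sum (\ref{eq:order}) over $j$, apply (\ref{eq:local}) with $l=m$, and use the last display:
\[
15\beta\ge B+\sum_{m=1}^4m(s_m-w_m)\ge B+\sum_{m=1}^4(f_m+w_{m+1}-w_m-\alpha)\ge3B-6\alpha.
\]

\emph{The bound $36\alpha+15\beta\ge10B$.} Replacing $S_{43}$ by $W_4$ in the definition of $v$ shows that $v\ge B-\alpha+\beta$, by (R2) and (R3). Substitute this in (\ref{eq:path}).

\emph{The bound $27\alpha+15\beta\ge8B$.} By (\ref{eq:A}) and (\ref{eq:ps}), $v\ge3B-7\alpha-4\beta$. Substitute this in (\ref{eq:path}) and divide by 2.

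\emph{The bound $26\alpha+25\beta\ge9B$.} Add the following inequalities with the weights shown.
\[
\begin{array}{c|r@{\;\le\;}l|l}
\text{weight}&\multicolumn{2}{c|}{\text{inequality}}&\text{source}\\ \hline
2&3B&4\alpha+2\beta+p+v&\text{(\ref{eq:A})}\\
1&2B+v+w_3+w_4&4\alpha+\beta+2p+2s_3&\text{(\ref{eq:B})}\\
1&v+w_3+w_4&3\alpha+2\beta+2s_3&\text{(\ref{eq:local}) with $(l,m)=(2,3)$, and (\ref{eq:vf})}\\
1&B+p+2w_4&3\alpha+2\beta+3s_4&\text{(\ref{eq:local}) with $(l,m)=(3,4)$, and (\ref{eq:vf})}\\
4&s_3+s_4&2\alpha+3\beta+w_4&\text{(\ref{eq:order}) with $j=2$, and $w_2\le2\alpha$}\\
2&s_4&2\beta+w_3&\text{(\ref{eq:ps})}\\
3&p&s_4&\text{(\ref{eq:ps})}
\end{array}
\]
Both sides of the sum contain $2v+4p+2w_3+4w_4+4s_3+6s_4$. What remains is $9B\le26\alpha+25\beta$.
\end{proof}

\subsection{A Check Against the Layered Codes}

The layered code with parameter $r$ \cite{Layered} places an independent single-parity-check codeword on each $r$-subset of the nodes. Counting symbols gives the following values before normalization.
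\[
\begin{array}{c|ccccccccc}
r&\alpha&\beta&B&w_3&w_4&s_3&s_4&v&p\\ \hline
3&10&4&40&29&36&31&37&35&37\\
4&10&6&45&30&39&35&42&41&42
\end{array}
\]
Both inequalities of Lemma \ref{lem:exchange} are equalities for both codes. Lemma \ref{lem:path} is an equality for $r=4$, and all seven rows of the weighted sum are equalities for $r=3$. The proof does not rely on these values, but they guided the choice of its steps. The idea of keeping only inequalities that are tight on a candidate code is taken from \cite{ChenTian}.

\section{Conclusion}

The Chen--Tian bound follows from the ordered repair estimates, one path of messages, and one exchange of node labels, all within the Shannon-type inequalities. The remaining segment $6\alpha+5\beta\ge2$ is also of Shannon type \cite{Tian67}, but we have not found a derivation of it from those inequalities that is short enough to check by hand.

\begin{thebibliography}{99}

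\bibitem{Dimakis}
A.~G. Dimakis, P.~B. Godfrey, Y.~Wu, M.~J. Wainwright, and K.~Ramchandran, ``Network coding for distributed storage systems,'' \emph{IEEE Trans. Inf. Theory}, vol.~56, no.~9, pp.~4539--4551, 2010.

\bibitem{Tian433}
C.~Tian, ``Characterizing the rate region of the $(4,3,3)$ exact-repair regenerating codes,'' \emph{IEEE J. Sel. Areas Commun.}, vol.~32, no.~5, pp.~967--975, 2014.

\bibitem{Tian544}
C.~Tian, ``A note on the rate region of exact-repair regenerating codes,'' arXiv:1503.00011, 2015.

\bibitem{Yeung}
R.~W. Yeung, ``A framework for linear information inequalities,'' \emph{IEEE Trans. Inf. Theory}, vol.~43, no.~6, pp.~1924--1934, 1997.

\bibitem{Prakash}
N.~Prakash and M.~N. Krishnan, ``The storage-repair-bandwidth trade-off of exact repair linear regenerating codes for the case $d=k=n-1$,'' in \emph{Proc. IEEE ISIT}, 2015, pp.~859--863.

\bibitem{Duursma}
I.~M. Duursma, ``Shortened regenerating codes,'' \emph{IEEE Trans. Inf. Theory}, vol.~65, no.~2, pp.~1000--1007, 2019.

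\bibitem{DuursmaOuter}
I.~M. Duursma, ``Outer bounds for exact repair codes,'' arXiv:1406.4852, 2014.

\bibitem{Mohajer}
S.~Mohajer and R.~Tandon, ``New bounds on the $(n,k,d)$ storage systems with exact repair,'' in \emph{Proc. IEEE ISIT}, 2015, pp.~2056--2060.

\bibitem{ChenTian}
W.~Chen and C.~Tian, ``A new approach to compute information theoretic outer bounds and its application to regenerating codes,'' in \emph{Proc. IEEE ISIT}, 2022; arXiv:2205.01612.

\bibitem{Layered}
C.~Tian, B.~Sasidharan, V.~Aggarwal, V.~A. Vaishampayan, and P.~V. Kumar, ``Layered exact-repair regenerating codes via embedded error correction and block designs,'' \emph{IEEE Trans. Inf. Theory}, vol.~61, no.~4, pp.~1933--1947, 2015.

\bibitem{Tian67}
C.~Tian, ``Exact storage-repair-bandwidth tradeoffs for $(6,5,5)$ and $(7,6,6)$ exact-repair regenerating codes,'' arXiv:2610.28199, 2026.

\bibitem{TianAll}
C.~Tian, ``Exact storage--repair-bandwidth tradeoff for $(n,k,d=k)$ exact-repair regenerating codes,'' arXiv:2611.40189, 2026.

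\bibitem{ZhangYeung}
Z.~Zhang and R.~W. Yeung, ``On characterization of entropy function via information inequalities,'' \emph{IEEE Trans. Inf. Theory}, vol.~44, no.~4, pp.~1440--1452, 1998.

\end{thebibliography}

\end{document}
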